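# Counterfactual Image Editing without a Disentanglement Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Bareinboim showed that a Backdoor Disentangled Causal Latent Space (BD-CLS) gives counterfactual guarantees for image features that are never labeled. Their theorem assumes that the generator already separates the edited feature from its non-descendants, and among the descendants it covers only certain direct children. We remove the assumption and extend the conclusion. For almost every model with finitely valued factors, and for every injective rendering map, we construct an editor from the image distribution and the labels of the edited feature and a backdoor set. It preserves all non-descendants. If the descendants are unconfounded, its entire output distribution is the counterfactual distribution of a single causal model that agrees with the true diagram and data. It is then counterfactually consistent for all descendants jointly, at any depth. The guarantee extends to a class of confounded descendants and holds from samples up to an error of order $n^{-1/2}$. We also show that genericity, finiteness and the restriction on confounding cannot simply be dropped.

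## 1 Introduction

Changing one feature of an image should change its effects and nothing else. Data rarely determine how much the effects should change. Pan and Bareinboim [9] therefore call an edit *counterfactually consistent* when its probabilities lie within the bounds implied by the data and the causal diagram. They achieve this for labeled features with a known diagram.

The closest result to ours is their extension to unlabeled features [10, Thm. 2]. It states that a BD-CLS performs the requested intervention on $X$, preserves the non-descendants of $X$, and is consistent for children of $X$ that have no other descendant as a parent or in their C-component. Two gaps remain. Deeper descendants get no guarantee. Moreover, preservation of the non-descendants is built into the definition of a BD-CLS, through an unknown map from pixels to features. The soundness theorem for the learning algorithm in [10] assumes that a constraint involving this map has been met.

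Other work needs information that is unavailable here. Galhotra and Halpern [3] and Beckers [1] define canonical counterfactuals for unconfounded models, and Zhou and Sun [18] derive sharp bounds given a complete factual record. All three take the variables and the diagram as given. Identification results for discrete latent factors [6, 17] restrict which observed coordinates each factor affects.

We improve [10, Thm. 2] in three respects. **Coverage.** The guarantee reaches descendants at any depth. **Joint validity.** One causal model accounts for all covered features, all source images and all target values. **Supervision.** Disentanglement is derived from the data, and the only causal knowledge used is that the labeled covariates form a backdoor set.

**Example 1.** An image of a desk shows whether the sky is overcast ($X$), whether a lamp is on ($M$), and whether a book is open ($Y$). The diagram is $X\to M\to Y$, and only $X$ is labeled. Let $P(M=1\mid X)$ be $0.1$ and $0.2$ for $X=0,1$. Let $P(Y=1\mid M)$ be $0.4$ and $0.7$ for $M=0,1$.

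Take the image $(X,M,Y)=(0,0,0)$ and make the sky overcast. The book can open only if the lamp comes on. The lamp does so with probability in $[1/9,2/9]$, and the book then opens with probability in $[1/2,1]$. The optimal bound is thus $[1/18,2/9]$. A BD-CLS may redraw $(M,Y)$ from $P(M,Y\mid X=1)$. This opens the book with probability $0.46$, which is outside the bound. Our target rule, Eq. (2) below, gives $0.14$.

The unlabeled data carry a trace of the required structure. The four clear-sky images have probabilities $.54,.36,.03,.07$, and the four overcast images have $.48,.32,.06,.14$. The equalities $.54/.36=.48/.32$ and $.03/.07=.06/.14$ come from the book mechanism that the two groups share. ■

Our editor finds such equalities and then fine-tunes on the source image while preserving them. The contributions are as follows.

1. We give a causally valid editing rule (Thm. 1) and prove that fine-tuning on one image computes it, provided the generator family is *modular* (Thm. 2).
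2. We show that the data almost always determine both the non-descendant content of an image and a modular family. This yields the main result (Thm. 3).
3. We prove limits that apply to every editor with this level of supervision (Thm. 4).

**Preliminaries.** Uppercase letters denote variables or sets of variables, and lowercase letters denote values. A causal diagram $\mathcal G$ has directed and bidirected edges and no directed cycle. Its *C-components* are the connected components of the bidirected part. We write $\mathrm{Pa}(E)$ for the union of the parent sets of the members of $E$. A set is *ancestral* if it contains all parents of its members.

A structural causal model (SCM) [11] is *compatible* with $\mathcal G$ if its exogenous variables are independent, each mechanism $f_Y$ reads only exogenous variables and parents of $Y$, and any two variables that read a common exogenous variable are joined by a bidirected edge. A mechanism may ignore an argument. Unless stated otherwise, all domains are finite and each endogenous variable has at least two values. All proofs are in the appendix.

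## 2 Augmented SCMs and Aligned Descendants

We use the generative model and the validity criterion of [9, 10].

**Definition 1 (Augmented SCM).** An ASCM with diagram $\mathcal G$ consists of a compatible SCM $\mathcal M^*$ over factors $W$, with law $P$, and an image $I=f(W)$, where $f$ is injective. We write $h=f^{-1}$ and let $N$ be the number of values of $W$. ■

An edit sets $X\subseteq W$ to $x'$. Let $DE$ be the descendants of $X$ outside $X$, and let $ND=W\setminus(X\cup DE)$. Add an edge from every factor to $I$. Throughout, $B\subseteq ND$ is a *backdoor set*: it blocks every path from $X$ to $I$ that begins with an arrowhead into $X$ and does not revisit $X$. Only $X$ and $B$ need to be labeled.

**Definition 2 (Ctf-consistency).** The *optimal bound* of a counterfactual probability is the smallest closed interval containing its values in all SCMs that are compatible with $\mathcal G$ and induce $P$. An estimate is *ctf-consistent* if it lies in this interval. ■

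A BD-CLS [10, Def. 4] is a proxy model $I=\hat f(X,B,Z)$ in which $X$ affects neither $B$ nor $Z$, and $Z$ is generated from $B$ and independent noise. It must reproduce $P(I\mid X,B)$, and the non-descendant features of $\hat f(x,b,z)$ must not depend on $x$.

### 2.1 Strata and blocks

The *stratum* of a value $nd$ is the set of images with $ND=nd$. In the analysis we index these images by pairs $(x,d)$, where $d$ is a value of $DE$. The editor sees only the label $x$. A *stratum law* $q$ specifies, for each $x$, a distribution $q(d\mid x)$ on the images of the stratum with that label. The true stratum law is $p(d\mid x)=P(d\mid x,nd)$.

**Definition 3 (Alignment).** A *block* is a nonempty intersection $E$ of a C-component with $DE$. Its *switch* is
$$R_E=\Big(\bigcap_{Y\in E}\mathrm{Pa}(Y)\Big)\setminus ND .$$
The block is *aligned* if $X\subseteq R_E$ or $\mathrm{Pa}(E)\subseteq E\cup R_E\cup ND$. A set $C\subseteq DE$ is *aligned* if it is a union of aligned blocks and $\mathrm{Pa}(C)\cap DE\subseteq C$. ■

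Every singleton block is aligned. Hence $DE$ itself is aligned whenever no descendant has a bidirected edge. A block whose members are children of every variable in $X$ is also aligned, however they are confounded. In particular, each child covered by [10, Thm. 2(c)] forms an aligned set. Unions of aligned sets are aligned.

Given a topological order of $DE$, a positive stratum law factors over the blocks:
$$q(d\mid x)=\prod_E q_E(x,d),\qquad q_E(x,d)=\prod_{Y\in E}q(y\mid x,d_{<Y}).\tag{1}$$
These are the C-component factors of Tian and Pearl [15], conditioned on $nd$.

## 3 Causal Estimator by Refitting

We first specify what the editor should output, and then obtain that output from a likelihood. In this section $P$ is positive, the source image has factors $(nd,x,d)$, and $x'\ne x$.

### 3.1 A realizable editing rule

Let $C$ be aligned, and order $DE$ so that $C$ comes first. For a block $E\subseteq C$, let $e$ and $r_E$ be the values of $E$ and $R_E$ in $(x,d)$. Let $e'$ and $r'_E$ be their values in $(x',c')$. Define
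$$\kappa_p(c')=\prod_{E\subseteq C}\begin{cases}\mathbf 1[e'=e]&\text{if }r'_E=r_E,\\ p_E(x',c')&\text{if }r'_E\ne r_E.\end{cases}\tag{2}$$
A block keeps its value when its switch is unchanged and is redrawn otherwise. In unconfounded models this is the independent-response counterfactual of [3, 1]. Eq. (2) adapts it to blocks.

**Theorem 1 (Realizability).** *Let $C$ be aligned.*

*(a) Suppose no bidirected edge joins $C$ to $ND$. Then there is one SCM $\mathcal M^\circ$, compatible with $\mathcal G$ and inducing $P$, such that for all source images and all $x'\ne x$,*
$$P^{\mathcal M^\circ}(C_{x'}=c'\mid nd,x,d)=\kappa_p(c').$$

*(b) With or without such edges, there is one BD-CLS whose edits give $C$ the law $\kappa_p$, for all source images and all $x'\neq x$.* ■

### 3.2 Modular generator families

Eq. (2) refers to the unlabeled factors and their diagram. The next definition allows it to be computed by a procedure that refers to neither. Let $\mathcal S$ be the set of positive stratum laws induced by SCMs that are compatible with $\mathcal G$ and give positive probability to $(x,nd)$ for every $x$.

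**Definition 4 (Modular family).** A compact set $\mathcal Q$ of stratum laws is *modular* if the following hold for every topological order, every block $E$ and all positive $q,\tilde q\in\mathcal Q$.

1. (generation) $\mathcal S\subseteq\mathcal Q$.
2. (locality) $q_E$ depends only on the coordinates in $E\cup\mathrm{Pa}(E)$.
3. (splicing) For each value $r$ of $R_E$, replacing $q_E$ by $\tilde q_E$ on $\{R_E=r\}$ in (1) gives a member of $\mathcal Q$. ■

A splice is always a positive stratum law. Indeed, $R_E$ precedes every member of $E$, so splicing only exchanges some conditional distributions in the chain rule.

Given a positive reference law $p\in\mathcal Q$ and $\alpha>0$, we *refit* the generator to the source image:
$$q^\alpha\in\arg\max_{q\in\mathcal Q}\mathcal L_\alpha(q),\qquad \mathcal L_\alpha(q)=\log q(d\mid x)+\alpha\sum_{\tilde x,\tilde d}p(\tilde d\mid\tilde x)\log q(\tilde d\mid\tilde x).\tag{3}$$
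This objective involves only probabilities of images given their labels. It has the form of fine-tuning with prior preservation [13], and Song et al. [14] have interpreted single-image fine-tuning as abduction. For a known unconfounded diagram, it amounts to a Dirichlet update with a small equivalent sample size [5].

**Theorem 2 (Refitting computes the editing rule).** *Let $\mathcal Q$ be modular and let $p\in\mathcal Q$ be positive. Then (3) has a maximizer. For every choice of maximizers and every aligned set $C$,*
$$\lim_{\alpha\downarrow0}q^\alpha(c'\mid x')=\kappa_p(c').\qquad■$$

Theorems 1 and 2 need no genericity assumption.

## 4 Learning the Estimator from Weakly Labeled Images

It remains to find the stratum of the source image and a modular family. We use one construction for each.

A set $A$ of images with label $B=b$ is *balanced* if $P(I\in A\mid x,b)$ does not depend on $x$.

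The *algebraic closure* of $\mathcal S$, written $\mathcal Z$, is the set of stratum laws satisfying every polynomial equation that holds on $\mathcal S$. A *candidate* for a given stratum is obtained by guessing three things:

- a diagram over $X$ and further factors, with $N$ joint values in total;
- a value of the non-descendants in that diagram;
- a bijection from its pairs $(x,d)$ to the images of the stratum that respects the label $x$.

The candidate is the algebraic closure computed under this guess. There are finitely many candidates, and each contains the uniform law. Using polynomial constraints to tell latent-variable models apart is a classical idea [4, 2].

**Algorithm 1: Refit-Edit**

*Input:* the law of $(X,B,I)$, an image $i$ with labels $(x,b)$, and a target $x'$. If $x'=x$, return $i$.

1. Intersect all balanced sets that contain $i$, and treat the result as a stratum. Let $p$ be the image law on this set, conditional on each value of $X$.
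2. Let $\mathcal Q$ be the intersection of all candidates that contain $p$.
3. Solve (3). Let $K(\cdot\mid i,x')$ be any limit point of $q^\alpha(\cdot\mid x')$ as $\alpha\downarrow0$.
4. Return an image drawn from $K(\cdot\mid i,x')$.

To define genericity, give each maximal bidirected clique of $\mathcal G$ an independent latent variable with $N$ values. Give each factor a probability table conditional on its parents and on the latents of its cliques. These parameters range over a product of simplices $\Theta$. The resulting laws $P_\theta$ are polynomial in $\theta$ and are exactly the laws of compatible SCMs (Lemma 3).

A statement holds for *almost every ASCM* if it holds whenever $P=P_\theta$ for some $\theta$ outside a fixed Lebesgue-null subset of $\Theta$. The injective map $f$ remains arbitrary.

**Proposition 1.** *For almost every ASCM, Step 1 returns the stratum of $i$ and Step 2 returns $\mathcal Z$. The family $\mathcal Z$ is modular.* ■

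**Theorem 3 (Causal validity without assumed disentanglement).** *Fix any diagram $\mathcal G$, any finite domains, a set $X$ and a backdoor set $B$. For almost every ASCM, Alg. 1 has the following properties, for every image $i$ and every $x'$.*

*(a) (intervention) The output has $X=x'$.*

*(b) (non-descendants) Every non-descendant has the same value in the output as in $i$.*

*(c) (descendants) Let $C$ be an aligned set with no bidirected edge to $ND$. There is an SCM $\mathcal M^\circ$, compatible with $\mathcal G$, inducing $P$, and not depending on $i$ or $x'$, such that*
$$K(C=c'\mid i,x')=P^{\mathcal M^\circ}\big(C_{x'}=c'\mid W=h(i)\big).$$
*Hence the probability of every event concerning the features $X\cup ND\cup C$ of the output is ctf-consistent.*

*(d) (inheritance) For every aligned $C$, the law of the features $X\cup ND\cup C$ of the output is the one produced by a single BD-CLS.*

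*In particular, if no descendant of $X$ has a bidirected edge, then (c) and (d) hold for the entire image.* ■

Part (c) is the extension of [10, Thm. 2(c)]. It applies at any depth, to joint events, and conditionally on the whole source image. Averaging over source images gives the same conclusion for coarser factual evidence. Part (d) shows that, on the features considered in [10], any guarantee valid for all BD-CLS also holds for Alg. 1. The condition on bidirected edges in (c) is also needed in the original theorem (App. C.1).

The algorithm does not recover the factors, and in general no method can. For example, if $X$ and its descendants form a complete DAG, every relabeling of the images within a stratum that respects $X$ fits the stratum law. The edit is valid under the true labeling nonetheless.

### 4.1 Finite samples

Given $n$ independent labeled images, run Alg. 1 on the empirical frequencies with three changes. Call a set balanced if its conditional frequencies differ by at most $n^{-1/4}$. Keep the candidates within Euclidean distance $n^{-1/4}$ of the empirical stratum law $\hat p$. In (3), use a point $\tilde p\in\mathcal Q$ nearest to $\hat p$ as the reference law. If any step is undefined, return an arbitrary image.

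**Corollary 1.** *For almost every ASCM, parts (a) and (b) of Thm. 3 hold for this editor with probability tending to one. For every aligned $C$ and $x'\neq x$, its law of $C$ is within $O_P(n^{-1/2})$ of $\kappa_p$ in total variation.* ■

## 5 Limits of Weakly Supervised Editing

Consider any editor that receives the law of $(X,B,I)$, a source image and $x'$, and returns a random image with label $x'$. It may also be told the full diagram. Below, $X$ is binary, $B=\emptyset$, and the edit changes $X$ from $0$ to $1$.

**Theorem 4.** *The following hold for every such editor.*

*(a) Let the factors be $X$ and $A$, with no edges. If $A$ is uniform on $k$ values, then for some $f$ the editor preserves $A$ with probability at most $1/k$, averaged over source images. If $A$ has a positive density on $\mathbb R$, then for some $f$ this probability is $0$.*

*(b) Let $\mathcal G$ be $X\to M\to Y$ together with $M\leftrightarrow Y$, with all factors binary, and let $0<\eta<1/2$. For some $f$ there is a non-null set of parameters on which the optimal bound of*
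$$P(M_{X=1}=1\mid X=0,M=0,Y=0)$$
*lies within $[1-\eta,1]$, while the editor's estimate is at most $1/2$.* ■

Part (a) is a version of the familiar obstruction to unsupervised disentanglement [7]. It shows that Thm. 3(b) fails without genericity and without finiteness. Part (b) shows that a single unaligned block can defeat every editor, even for a direct child of $X$ and even after any null set is discarded.

## 6 Conclusions

In generic finite models, the disentanglement assumed in [10] can be obtained from the data. Refitting to one image under the algebraic constraints of the data then gives a jointly consistent edit of all descendants when they are unconfounded. More generally, it does so on every aligned set with no bidirected edge to a non-descendant. Efficient algorithms and an exact criterion for confounded descendants remain open.

# Appendix

## A Background

The three lemmas in this section are variants of standard facts [11, 15, 12, 16].

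**Lemma 1.** *(i) The sets $ND$ and $X\cup ND$ are ancestral. (ii) No C-component meets both $X$ and $DE$. (iii) $X$ is independent of $ND$ given $B$.*

*Proof.* (i) A child of a member of $X\cup DE$ lies in $X\cup DE$, so $ND$ is ancestral. A parent $A\notin X\cup B$ of some $X_k\in X$ would give the open backdoor path $X_k\leftarrow A\to I$. So $\mathrm{Pa}(X)\subseteq X\cup B$.

(ii) Otherwise, take a shortest bidirected path from $X$ to a vertex $A\notin X\cup B$. Its interior vertices are colliders in $B$. Appending $A\to I$ gives an open backdoor path.

(iii) Suppose some path from $X$ to a vertex $A\in ND\setminus B$ is open given $B$. A shortest such path meets $X$ only at its start. Each vertex on it is an ancestor of an endpoint or of $B$, and so lies in $X\cup ND$ by (i). The second vertex is therefore in $ND$, and the first edge has an arrowhead into $X$. Appending $A\to I$ gives an open backdoor path, a contradiction. The independence follows by d-separation. □

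For a C-component $D$, let $U_D$ collect the exogenous variables read by its members. These collections are independent. For the block $E=D\cap DE$, write $U_E=U_D$ and
$$A_E(x,d)=\{u: f_Y(pa_Y,u)=y\text{ for all }Y\in E\},$$
where $y$ and $pa_Y$ are read from $(nd,x,d)$.

**Lemma 2.** *Consider a compatible SCM in which $(x,nd)$ has positive probability for all $x$. Given $X=x$ and $ND=nd$, the variables $U_E$ are independent, with laws $\mu_E$ that do not depend on $x$. The stratum law is $q(d\mid x)=\prod_E\mu_E(A_E(x,d))$. If $q$ is positive, then $q_E(x,d)=\mu_E(A_E(x,d))$ for every topological order.*

*Proof.* An ancestral set takes a given value exactly when the structural equations of its members hold at that value. This event is an intersection of events, one for each $U_D$. Apply this to $X\cup ND$. Conditioning on such an intersection preserves independence.

If $D$ contains a block, it contains no member of $X$, by Lemma 1(ii). Its members in $ND$ have all their parents in $ND$. So the event imposed on $U_D$ does not involve $x$.

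For any initial segment $T$ of $DE$, it follows that
$$q(t\mid x)=\prod_E\mu_E(\text{the equations of }E\cap T\text{ hold}).$$
Taking $T=DE$ gives the product formula. The ratio of the expressions for two consecutive segments is $q(y\mid x,d_{<Y})$, and only the block containing $Y$ contributes to it. Multiplying these ratios over $Y\in E$ telescopes to $\mu_E(A_E(x,d))$. □

**Lemma 3.** *The laws $P_\theta$, $\theta\in\Theta$, are exactly the laws of SCMs compatible with $\mathcal G$.*

*Proof.* A probability table can be implemented with finite private noise, so each $P_\theta$ comes from a compatible SCM.

Conversely, assign each shared exogenous variable to a maximal clique containing its readers, and merge the variables assigned to the same clique. Absorb private noise into the tables. With everything else fixed, the law of $W$ is a convex combination of its laws given the values of one latent. These lie in a simplex of dimension $N-1$, so by Carathéodory's theorem $N$ values suffice. Reduce the latents one at a time. □

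We also use the following fact, as in [8]: a polynomial that is nonzero at some point of $\Theta$ vanishes only on a null subset of $\Theta$.

## B Proofs

One observation is used twice.

(∗) *If $E$ is aligned, $x'\ne x$ and $r'_E=r_E$, then every parent of $E$ outside $E$ has the same value in $(nd,x',c')$ as in $(nd,x,d)$.*

Indeed, $x'\ne x$ and $r'_E=r_E$ rule out $X\subseteq R_E$. So these parents all lie in $R_E\cup ND$.

### B.1 Proof of Thm. 1

**(a)** By the hypothesis and Lemma 1(ii), each block $E\subseteq C$ is a whole C-component. Hence $\mu_E$ is the unconditional law of $U_E$ in $\mathcal M^*$.

Form $\mathcal M^\circ$ from $\mathcal M^*$ by replacing each such $U_E$ with independent copies $U_E^r$, one for each value $r$ of $R_E$. Each $Y\in E$ applies its original mechanism to the copy indexed by the current value of $R_E$. Since $R_E\subseteq\mathrm{Pa}(Y)$, the new model is compatible with $\mathcal G$.

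The probability of a configuration $w$ is the product, over C-components, of the probability that the component's equations hold at $w$. At a fixed $w$, all members of a block read the same copy. So no factor changes, and $\mathcal M^\circ$ induces $P$.

Conditioning on $W=(nd,x,d)$ restricts $U_E^{r_E}$ to $A_E(x,d)$. It leaves the laws of the other copies unchanged and preserves independence. Under $do(x')$, the set $ND$ keeps its value. Since $X\cup ND\cup C$ is ancestral,
$$C_{x'}=c'\iff U_E^{r'_E}\in A_E(x',c')\ \text{ for all }E\subseteq C .$$

If $r'_E\ne r_E$, the event for $E$ has probability $\mu_E(A_E(x',c'))=p_E(x',c')$ by Lemma 2. If $r'_E=r_E$, the block has the same noise as before and, by (∗), the same outside parents. Its equations then have the unique solution $e$, so the event has probability $\mathbf 1[e'=e]$. Multiplying over blocks gives (2).

**(b)** Draw $B$ from $P(B)$ and $X$ from $P(X\mid B)$. Let $Z$ consist of the following, generated from $B$ and fresh noise:

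- a value of $ND\setminus B$ drawn from $P(\cdot\mid B)$, which together with $B$ fixes $nd$;
- for each $E\subseteq C$, independent copies $U_E^r$ drawn from the law $\mu_E$ of that stratum;
- a noise variable $\xi$ containing an independent draw from $P(DE\setminus C\mid nd,x,c)$ for each pair $(x,c)$.

The map $\hat f(x,b,z)$ computes $c$ from the copies as in (a), reads the remaining descendants from $\xi$, and applies $f$. Its non-descendant features do not depend on $x$. By Lemmas 1(iii) and 2, it reproduces $P(I\mid X,B)$. It is therefore a BD-CLS.

Conditioning on a source image fixes $nd$ and $x$, restricts each $U_E^{r_E}$ to $A_E(x,d)$, and separately restricts $\xi$. The calculation in (a) now applies unchanged. □

### B.2 Proof of Thm. 2

The objective $\mathcal L_\alpha$ is upper semicontinuous, and it is finite exactly at positive laws. Since $\mathcal Q$ is compact and contains $p$, maximizers exist and are positive.

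**The source image is memorized.** Fix $\eta>0$. An SCM with independent factors gives a positive law $g\in\mathcal S\subseteq\mathcal Q$ with $\log g(d\mid x)\ge-\eta$. The second term of (3) is nonpositive, so
$$\log q^\alpha(d\mid x)\ \ge\ \mathcal L_\alpha(q^\alpha)\ \ge\ \mathcal L_\alpha(g)\ \ge\ -\eta+\alpha\sum p\log g .$$
Letting $\alpha\downarrow0$ and then $\eta\downarrow0$ gives $q^\alpha(d\mid x)\to1$. Every factor in (1) is at most one, so
$$q^\alpha_E(x,d)\to1\quad\text{for every block }E.\tag{4}$$

**Other switch values keep their reference factors.** Fix a block $E$ and a value $r\ne r_E$. Let $q^\sharp\in\mathcal Q$ be obtained from $q^\alpha$ by splicing in $p_E$ on $\{R_E=r\}$. The source image is outside this set, so the first term of (3) is unchanged. The event $R_E=r$ is determined by $(\tilde x,\tilde d_{<Y})$ for each $Y\in E$. Therefore
$$\mathcal L_\alpha(q^\sharp)-\mathcal L_\alpha(q^\alpha)=\alpha\sum_{Y\in E}\ \sum_{(\tilde x,\tilde d_{<Y}):\,R_E=r}p(\tilde d_{<Y}\mid\tilde x)\,\mathrm{KL}\big(p(Y\mid\tilde x,\tilde d_{<Y})\,\big\|\,q^\alpha(Y\mid\tilde x,\tilde d_{<Y})\big).$$
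The left side is at most zero by optimality, and every weight on the right is positive. So all the divergences vanish, and
$$q^\alpha_E=p_E\quad\text{on }\{R_E\ne r_E\},\ \text{ for every }\alpha>0.\tag{5}$$

**The limit.** Since $C$ comes first in the order, $q^\alpha(c'\mid x')=\prod_{E\subseteq C}q^\alpha_E(x',c')$. If $r'_E\ne r_E$, the factor for $E$ equals $p_E(x',c')$ by (5).

If $r'_E=r_E$, then (∗) and locality give $q^\alpha_E(x',c')=q^\alpha_E(x,d[e'])$. Here $d[e']$ is $d$ with its $E$-coordinates replaced by $e'$. Summing out the members of $E$ from last to first shows that $\sum_{e'}q^\alpha_E(x,d[e'])=1$. By (4), the term with $e'=e$ tends to one. So the factor tends to $\mathbf 1[e'=e]$, and the product tends to (2). □

### B.3 Proof of Prop. 1

Discard the boundary of $\Theta$, so that $P$ is positive. We identify images with values of $W$ through $h$. None of the exceptional sets below depends on $f$.

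**Step 1 returns the stratum.** By Lemma 1(iii), every stratum is balanced. It suffices to show that, almost everywhere, every balanced set is a union of strata.

A set $A$ with label $b$ is balanced exactly when the polynomials
$$P_\theta(A,x)\,P_\theta(\tilde x,b)-P_\theta(A,\tilde x)\,P_\theta(x,b)$$
vanish for all $x,\tilde x$. There are finitely many such polynomials. Outside a null set, each one that vanishes at $\theta$ vanishes on all of $\Theta$. By Lemma 3, a set that is balanced at such a $\theta$ satisfies these equations in every compatible SCM.

Fix such a set $A$ and a value $nd$ extending $b$. Consider SCMs in which $ND$ is the constant $nd$, the coordinates of $X$ are independent and uniform, and the descendants have deterministic mechanisms with solution $d(x)$. Balance says that $\mathbf 1_A(nd,x,d(x))$ is constant in $x$. Taking constant mechanisms shows that $g(d)=\mathbf 1_A(nd,x,d)$ does not depend on $x$.

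We show that $g$ ignores each $Y\in DE$, by induction on the directed distance from $X$ to $Y$. Let $X_k\to Y_1\to\dots\to Y_m=Y$ be a shortest directed path from $X$. All the $Y_j$ lie in $DE$. Fix $(x,d)$ and any values $y'_j\ne y_j$.

Let $Y_j$ equal $y_j$ when its predecessor on the path has its value in $(x,d)$, and $y'_j$ otherwise. Hold all other descendants at their values in $d$. At $x$ the solution is $d$. Changing $X_k$ changes exactly $Y_1,\dots,Y_m$, so
$$g(d)=g(d[y'_1,\dots,y'_m])=g(d[y'_m]).$$
The second equality uses the induction hypothesis for $Y_1,\dots,Y_{m-1}$. Thus $g$ is constant, and $A$ is a union of strata.

**Step 2 returns $\mathcal Z$.** The list of candidates does not depend on $f$, because it includes every bijection that respects the labels. Let $\mathcal Z'$ be a candidate that does not contain $\mathcal S$. Then some polynomial $F$ vanishes on $\mathcal Z'$ but not at some $q\in\mathcal S$.

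Write $p_\theta$ for the stratum law of $P_\theta$. The expression
$$F(p_\theta)\prod_xP_\theta(x,nd)^{\deg F}$$
is a polynomial in $\theta$. By Lemma 3, it is nonzero at a parameter that induces $q$. Hence $p_\theta\notin\mathcal Z'$ almost everywhere.

There are finitely many candidates and strata. So, almost everywhere, every candidate containing $p$ contains $\mathcal S$, and hence contains $\mathcal Z$. The true guess gives the candidate $\mathcal Z$, which contains $p$. The intersection is therefore $\mathcal Z$.

**The set $\mathcal S$ is closed under splicing.** Let $q,\tilde q\in\mathcal S$ come from SCMs $\mathcal M,\tilde{\mathcal M}$. Fix a block $E$, its C-component $D$, and a value $r$. Build an SCM that agrees with $\mathcal M$ outside $D$ and supplies $D$ with independent noises $U_D$ and $\tilde U_D$ from the two models. Define the mechanisms in $D$ as follows.

- A member of $E$ uses its mechanism and noise from $\tilde{\mathcal M}$ when $R_E=r$, and those from $\mathcal M$ otherwise.
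- A member of $D\cap ND$ evaluates both of its mechanisms. It outputs its value in $nd$ if both return that value, and a fixed different value otherwise.

This SCM is compatible with $\mathcal G$. Its event $\{X=x,ND=nd\}$ is the intersection of the corresponding event of $\mathcal M$ with the event that $nd$ imposes on $\tilde U_D$ in $\tilde{\mathcal M}$. It therefore has positive probability. Given this event, $(U_D,\tilde U_D)$ has law $\mu_E\otimes\tilde\mu_E$, and the other blocks have the same noise laws as in $\mathcal M$. By Lemma 2, the stratum law is the required splice.

**The family $\mathcal Z$ is modular.** It is compact and contains $\mathcal S$. Each $q_E(x,d)$ is a rational function of $q$ whose denominator is positive at positive laws. By Lemma 2, the equalities expressing locality hold on $\mathcal S$. After clearing denominators they are polynomial equations, so they hold at every positive member of $\mathcal Z$.

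For splicing, let $F$ be a polynomial that vanishes on $\mathcal S$, and let $q^\sharp$ be the splice of $q$ and $\tilde q$. Write $F(q^\sharp)=H(q,\tilde q)/J(q,\tilde q)$, where $H$ and $J$ are polynomials and $J>0$ at positive pairs. Since $\mathcal S$ is closed under splicing, $H$ vanishes on $\mathcal S\times\mathcal S$. Fixing the second argument extends this to $\mathcal Z\times\mathcal S$. Fixing the first then extends it to $\mathcal Z\times\mathcal Z$. So $F(q^\sharp)=0$ for all positive $q,\tilde q\in\mathcal Z$. Since $F$ was arbitrary, $q^\sharp\in\mathcal Z$. □

### B.4 Proof of Thm. 3 and Cor. 1

If $x'=x$, the algorithm, $\mathcal M^\circ$ and the BD-CLS of Thm. 1 all return the source image. So let $x'\ne x$.

By Prop. 1, the output lies in the stratum of $i$ and has label $x'$. This proves (a) and (b). By Prop. 1 and Thm. 2, every limit point in Step 3 has marginal $\kappa_p$ on every aligned $C$. Parts (c) and (d) now follow from Thm. 1. Ctf-consistency holds because $\mathcal M^\circ$ is one of the models in Def. 2. □

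For Cor. 1, every image appears in the sample with probability tending to one. The finitely many conditional frequencies have errors $O_P(n^{-1/2})$, which is of smaller order than the threshold $n^{-1/4}$. Each nonzero imbalance is a fixed positive number. So is the distance from $p$ to each candidate that omits it, since candidates are closed. With probability tending to one, all tests therefore return their population answers.

On that event $p\in\mathcal Q=\mathcal Z$, so $\|\tilde p-p\|\le2\|\hat p-p\|=O_P(n^{-1/2})$. In particular, $\tilde p$ is positive with probability tending to one. By Thm. 2, the law of $C$ is then $\kappa_{\tilde p}$. This is a rational function of $\tilde p$ that is smooth near $p$, which gives the rate. □

### B.5 Proof of Thm. 4

**(a)** Encode $A$ injectively as a uniform element $s$ of $\mathbb Z_k$. In the continuous case, use its distribution function to encode it as a uniform element of $\mathbb R/\mathbb Z$. For each $t$ in the group, let $f_t(x,a)=(x,s+xt)$.

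The labeled image law is the same for all $t$. So is the joint law of the source image $(0,s)$ and the output $(1,s')$. Under $f_t$, the editor preserves $A$ exactly when $s'-s=t$. These events are disjoint for distinct $t$. One of them has probability at most $1/k$ in the finite case, and $0$ in the continuous case.

**(b) The model.** Subscripts denote values of $X$. In a compatible SCM, $X$ is independent of $((M_0,Y_0),(M_1,Y_1))$. This pair can have any law on the twelve values satisfying $m_0=m_1\Rightarrow y_0=y_1$. Hence the attainable tables $P(m,y\mid x)$ form a convex set.

The twelve values are the edges of a connected 3-regular bipartite graph with four vertices on each side. Uniform edge weights give the uniform table. By connectivity, the linear map from edge weights to vertex marginals is onto the space of vectors with equal totals on the two sides. So the uniform table is an interior point of the attainable set.

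**Two indistinguishable ASCMs.** Let $\sigma$ fix each $(0,m,y)$ and send $(1,m,y)$ to $(1,1-m,1-y)$. Consider the table generated by $M=U\oplus X$ and $Y=U$, with $U$ a fair bit. Mix it with the uniform table, giving the latter weight $\varepsilon>0$. The mixture is interior and $\sigma$-invariant, and it satisfies
$$\frac{P(M=0,Y=0\mid X=1)}{P(M=0,Y=0\mid X=0)}=\frac{\varepsilon}{2-\varepsilon}.$$
Taking $\varepsilon$ small gives a nonempty, open, $\sigma$-invariant set $O$ of positive attainable joint laws on which this ratio is below $\eta$.

Every compatible SCM satisfies
$$P(M_1=0,M_0=0,Y_0=0)\le P(M_1=0,Y_1=0).$$
So the query is at least $1-\eta$ in every compatible SCM whose law is in $O$.

For $P\in O$, compare an ASCM with law $P$ and $f=\mathrm{id}$ to one with law $P\circ\sigma$ and $f=\sigma$. They have the same labeled image law, and the source image $(0,0,0)$ has the same factors in both. Among images with $X=1$, those showing $M=1$ in the first ASCM are exactly those showing $M=0$ in the second. So the editor's estimate is at most $1/2$ in at least one of the two.

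**The failures are not null.** The image of $\theta\mapsto P_\theta$ contains an open set, so by Sard's theorem its differential is onto at some point. The minors of the differential are polynomials. Hence the interior points at which it is onto form an open dense subset of $\Theta$. Their image $\Omega$ is open, and dense among attainable laws. Replace $O$ by the nonempty open set $O\cap\Omega\cap\sigma\Omega$.

For $f\in\{\mathrm{id},\sigma\}$, let $O_f$ be the set of laws in $O$ at which the estimate under $f$ is at most $1/2$. We have shown that $O=O_{\mathrm{id}}\cup\sigma O_\sigma$, so one of the sets $O_f$ is not null. A submersion is locally a coordinate projection. By Fubini's theorem, the preimage of that set in $\Theta$ is not null either. □

## C Further Discussions and Examples

### C.1 Confounding with non-descendants

In [10, Thm. 2(c) and App. B.2], the child $Y$ may share a C-component with non-descendants. The conclusion can fail in that generality, which explains the condition in our Thm. 3(c).

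**Example 2.** Take the diagram $X\to Y\leftrightarrow A\leftarrow S$, with $B=\emptyset$. Let $X,S,U$ be independent fair bits, and put $Y=U\oplus X$ and $A=US$.

The data show that $Y=A\oplus X$ whenever $S=1$. In any compatible SCM, $(X,S)$ is independent of the noise of $(Y,A)$. So $Y_{X=x}=A_{S=1}\oplus x$ almost surely, for both values of $x$. The optimal bound of
$$P(Y_{X=1}=1\mid X=0,S=0,A=0,Y=0)$$
is therefore $\{1\}$. A BD-CLS that keeps $(S,A)$ and redraws $Y$ from $P(Y\mid X=1,S,A)$ returns $1/2$. Eq. (2) gives the same value. ■

### C.2 Limitations

Thm. 3 is an identification result, and we report no experiments. Alg. 1 searches over all subsets and relabelings of the images. Its sample version relies on seeing every image, and the constants in Cor. 1 are not uniform near the exceptional set.

We require all factors to be finite, whereas [10] requires this only of $X$, $Y$ and $ND$. Alignment is a sufficient condition. Thm. 4(b) shows that it cannot be deleted, but does not show that every unaligned block is an obstruction. Finally, as in [9, 10], ctf-consistency certifies that an edit agrees with the data and the diagram. It does not identify the true counterfactual.
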